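\documentclass[a4paper,british,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amsthm}
\usepackage{xspace}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand*{\NoGo}{\textsc{NoGo}\xspace}
\newcommand*{\GNoGo}{\textsc{Graph NoGo}\xspace}
\newcommand*{\Links}{\textsc{Links}\xspace}
\newcommand*{\PSPACE}{\textsf{PSPACE}}
\newcommand*{\tile}[1]{\mathsf{#1}}

\newcommand{\Point}[3]{%
  \if#3B\fill (#1,#2) circle (.46);\else
  \if#3W\draw[fill=white] (#1,#2) circle (.46);\else
  \if#3-\else\node[fill=white,inner sep=1pt] at (#1,#2) {$#3$};\fi\fi\fi}
\newcommand{\Strip}[2]{%
  \begin{tikzpicture}[scale=.45]
    \foreach \s [count=\x] in {#1} {
      \draw[black!45] (\x,0) -- (\x,2);
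      \foreach \y in {0,1,2} {\draw[black!45] (\x-.5,\y) -- (\x+.5,\y);}
    }
    \foreach \s [count=\x] in {#1} {\Point{\x}{2}{\s}\Point{\x}{0}{W}}
    \foreach \s [count=\x] in {#2} {\Point{\x}{1}{\s}}
  \end{tikzpicture}}

\title{\NoGo is \PSPACE-complete on three rows and on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \noindent
  Burke, Davies, and Tennenhouse~\cite{BDT} proved that \NoGo is
  \PSPACE-complete on $n\times n$ grids under normal and mis\`ere play. We show
  that three rows are enough: for every fixed $k\ge3$, and under either
  convention, it is \PSPACE-complete to decide the winner of a position
  reachable from an empty $k\times n$ grid. We also show that the graph version
  of the game is \PSPACE-complete, under either convention, on subcubic trees
  and on trees of diameter at most 16. All of our reductions start from a
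  scoring game whose components last for two moves each.
\end{abstract}

\section{Introduction}

In the combinatorial game \NoGo, Black (she) and White (he) alternately put
stones of their own colours on the empty points of a grid. As in \textsc{Go},
a maximal connected set of stones of one colour is a \emph{group}, and an empty
point next to a group is one of its \emph{liberties}. Nobody may pass, and
nobody may make a move after which some group, black or white, has no liberty.
The first player who is unable to move loses under \emph{normal play} and wins
under \emph{mis\`ere play}. Replacing the grid by a finite graph gives \GNoGo.
We study the problem of deciding whether Black, moving first, wins a given
position.

Burke and Hearn~\cite{BH} proved that this problem is \PSPACE-complete on planar
graphs under normal play. Burke, Davies, and Tennenhouse~\cite[Theorem~1.1]{BDT}
recently proved \PSPACE-completeness for reachable positions on $n\times n$
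grids, under both conventions. Their reductions draw a planar constraint logic
graph on the board, and place no bound on either of its dimensions. Narrow
boards have been a target for exact solvers: Du, Wei, and M\"uller~\cite{DWM}
solved the empty $3\times9$ board, and Du and M\"uller~\cite{DM} solved the
empty $1\times n$ boards for $n\le39$. Our main result is that arbitrary
positions on three rows are already as hard as those on square boards.

\begin{theorem}
  \label{thm:rows}
  Fix $k\ge3$. Under both normal and mis\`ere play, \NoGo is \PSPACE-complete
  on positions reachable from an empty $k\times n$ grid.
\end{theorem}

The proof also allows $k=n$, and so recovers the theorem of~\cite{BDT}. The
complexity on boards with one or two rows remains open.

We do not draw a circuit on the board. Instead, we reduce from a scoring game,
which we call \Links, that consists of many independent components with two
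moves each. These fit side by side in the upper two rows. The difficulty is
that their scores are large, whereas a single stone touches at most four
groups. We therefore add up the scores with one white group that runs along the
bottom row. This group has many liberties, of two kinds, and a move that joins
two black groups changes the kind of many liberties at once. The players then
race to determine which kind of liberty the white group is left with. We take
this majority race from the work of Burke, Davies, and Tennenhouse on
\textsc{Coins-are-Lava}~\cite[Section~4.1]{BDT}, which in turn adapts a
construction of Demaine and Diomidova~\cite{DD}.

Burke, Davies, and Tennenhouse used \textsc{Coins-are-Lava} to prove that
\GNoGo is hard under normal play on connected bipartite subcubic graphs (graphs
of maximum degree at most 3), which need not be
planar~\cite[Theorem~1.2]{BDT}. Our method shows that cycles are not needed at
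all, and it covers mis\`ere play too. Unlike theirs, our positions do not have
impartial game trees.

\begin{theorem}
  \label{thm:trees}
  Under both normal and mis\`ere play, \GNoGo is \PSPACE-complete on trees of
  diameter at most 16, and also on subcubic trees.
\end{theorem}

The game \Links is a weighted form of Maker--Breaker
\textsc{Incidence}~\cite{Incidence}, played on a matching. Davies and
Kutner~\cite{DK}, extending a result of Hilaire, Montfort, and Oijid for
forests, proved that \textsc{Incidence} is \PSPACE-complete on trees, and
deduced the hardness of \textsc{Graph Fjords} on subcubic trees. The hardness
of sums of small games goes back to Morris~\cite{Morris}. It was developed by
Yedwab~\cite{Yedwab} and Moews~\cite{Moews}, and applied to \textsc{Go}
endgames by Wolfe~\cite{Wolfe}. From that line of work we borrow the idea that
one extra valuable move changes who receives all of the less valuable ones.
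Since we need components of one particular shape, with weights in unary, we
prove the hardness of \Links directly.

Theorem~\ref{thm:trees} also settles the place of \GNoGo in the C123 framework
of Johnson et al.~\cite{C123}. The two hardness conditions of that framework
were verified in~\cite{BDT}. The remaining condition asks for tractability on
graphs of bounded treewidth, and we now see that it fails unless
$\mathsf{P}=\mathsf{PSPACE}$. Moreover, \GNoGo is hard on graphs that have no
path on 18 vertices, a case that the forbidden-subgraph results of~\cite{BDT}
do not cover.

\section{Normal play on three rows}
\label{sec:normal}

An instance of \Links consists of $c\ge1$ pairs of \emph{links} $(p_i,q_i)$,
positive integer weights $\alpha_i$ and $\beta_i$ for each pair, and a positive
integer target $K$. Starting with Black, the players alternately claim links
until all $2c$ have been claimed. Black scores $\alpha_i$ if she holds $p_i$,
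and a further $\beta_i$ if she holds both $p_i$ and $q_i$. We write $f$ for her
total score. She wins if $f\ge K$, and White wins otherwise. We postpone the
proof of the next lemma to Section~\ref{sec:links}.

\begin{lemma}
  \label{lem:links}
  \Links is \PSPACE-complete, even when the weights and the target are given in
  unary.
\end{lemma}

Until then, we fix an instance of \Links, write $P$ for the player who wins it,
and put
\[
  F=\sum_{i=1}^{c}(\alpha_i+\beta_i),\qquad
  \lambda=4c+5,\qquad
  s=\lambda(2F+2K-1),\qquad
  E=\lambda+s.
\]
Note that $s$ is odd. Each of our positions has a gadget for every link, which
is claimed by the first player to move in it. In each position, $P$ will use
the following two procedures, both of which appear in~\cite[Section~4.1]{BDT}.

In the \emph{claiming procedure}, $P$ follows a winning strategy in an imagined
game of \Links, and claims the same links on the board. When the opponent
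claims a link that is free in the imagined game, $P$ copies that move into the
imagined game. After any other move, $P$ imagines that the opponent has claimed
an arbitrary free link. A link that is free in the imagined game is thus always
free on the board. When the imagined game is over, $P$ goes on claiming links
until none is left on the board. This takes at most $2c$ turns in all, and $P$
ends up holding every link that $P$ holds in the imagined game. Since extra
links never hurt their owner, we have $f\ge K$ if $P$ is Black, and $f<K$ if
$P$ is White.

The \emph{race} concerns a group that cannot gain liberties, and whose
liberties are divided into good and bad ones. Suppose that $P$ is to move, that
the good liberties outnumber the bad, and that $P$ may fill any liberty except
the last. Then $P$ fills a liberty on every turn, choosing a bad one whenever
possible. Each round that starts with a bad liberty removes at least one bad
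liberty and at most one good one, so the good liberties stay ahead. Hence, the
last liberty of the group is good.

\begin{figure}[htbp]
  \centering
  \begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c}
    \Strip{B,-,B}
          {B,B,B} &
    \Strip{B,B,B}
          {B,-,B} &
    \Strip{B,W,-,B}
          {B,B,B,B} &
    \Strip{W}
          {W} \\
    $\tile{eye}$ & $\tile{string}$ & $\tile{anchor}$ & $\tile{wall}$
  \end{tabular}

  \medskip
  \begin{tabular}{c@{\qquad}c}
    \Strip{B,W,-,W,-,W,B}
          {B,B,B,B,B,B,B} &
    \Strip{B,B,a,b,B}
          {B,W,B,B,B} \\
    $\tile{reserve}$ & $\tile{link}$
  \end{tabular}
  \caption{The tiles for normal play. The points $a$ and $b$ are empty.}
  \label{fig:normal}
\end{figure}

We build the board by placing the tiles of Figure~\ref{fig:normal} side by
side. The bottom row is entirely white, and we call its group the \emph{hub}.

An \emph{eye} is an empty point whose neighbours are all black stones; White
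can never play there. A \emph{string} is a liberty shared by the hub and one
black group. The empty point of an \emph{anchor} is \emph{frozen}, meaning that
neither player can ever play there: Black would capture the white stone, and
White would leave it without a liberty. As in~\cite{BDT}, we use frozen points
to keep groups alive. In a \emph{reserve}, Black can never play, while White
has exactly one move, after which the other point is frozen.

A \emph{link} tile separates a black group on its left from one on its right.
The point $a$ is a liberty of both, and $b$ is a liberty of the right group
only. If White plays at either point, then the other point becomes frozen and
the two groups are separated for good. The frozen point is always a liberty of
the right group. If White played at $a$, then it is not a liberty of the left
group.

If Black plays at $a$, then she joins the two groups and makes $b$ an eye.
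Playing at $b$ instead leads to the same game tree. Indeed, in both cases the
remaining point can be filled only by Black, it is a liberty for the black
stones on both sides until she fills it, and afterwards the two positions
coincide. We may therefore assume that Black always claims a link at $a$.

From left to right, the board consists of $\tile{string}^{\lambda F}$, then the
block
\[
  \tile{eye}^{E}\ \tile{link}\ \tile{string}^{\lambda\alpha_i}\
  \tile{link}\ \tile{string}^{\lambda\beta_i}\ \tile{wall}
\]
for each $i=1,\dots,c$ in turn (see Figure~\ref{fig:block}), and finally
\[
  \tile{anchor}\ \tile{string}^{\lambda(2K-1)}\ \tile{reserve}^{cE}\
  \tile{wall}.
\]
Here, exponents denote repetition. The links in block $i$ represent $p_i$ and
$q_i$, in that order. We call the black groups of this initial position
\emph{segments}, and the first segment of each block a \emph{root}. The
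$\lambda F$ strings at the left end belong to the first root. There are $s$
strings in all. They are the only liberties of the hub, and no move gives the
hub a new liberty.

\begin{figure}[htbp]
  \centering
  \Strip{B,-,B,B,B,a,b,B,B,B,B,B,B,a,b,B,B,B,B,W}
        {B,B,B,B,W,B,B,B,B,-,B,B,W,B,B,B,B,-,B,W}
  \caption{One block, with each run of eyes or strings shortened to a single
    tile. The root is on the left.}
  \label{fig:block}
\end{figure}

Once every link has been claimed, we call a string (whether or not it has been
filled) \emph{True} if its segment is in the same group as a root, and
\emph{False} otherwise. There are $\lambda(F+f)$ True strings and
$\lambda(F-f+2K-1)$ False ones, so
\begin{equation}
  \label{eq:margin}
  \#\text{True}-\#\text{False}=\lambda(2f-2K+1).
\end{equation}
This is at least $\lambda$ if $f\ge K$, and at most $-\lambda$ if $f<K$.

\begin{proof}[Proof of Theorem~\ref{thm:rows} under normal play]
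  Every move fills a point, so a depth-first search of the game tree uses
  polynomial space. This holds on any graph and under either convention. Our
  board can be built in polynomial time, so by Lemma~\ref{lem:links} we obtain
  hardness on three rows if we show that $P$ wins on it.

  The strategy of $P$ begins with the claiming procedure, always playing at
  $a$, followed by the race at the hub. Black regards the True strings as good,
  and White the False ones. By the start of the race, the opponent has made at
  most $2c+1<\lambda$ moves, so the good strings are ahead
  by~\eqref{eq:margin}.

  We check that these moves are legal. They take at most $2c+s-1$ turns, during
  which Black makes fewer than $E$ moves, so every root keeps an eye. Consider
  the leftmost segment of any black group. If it is a root, then the group has
  an eye. If it is the final segment, or follows a link claimed by White, then
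  the group has a frozen liberty. Otherwise it follows an unclaimed link, whose
  point $b$ is a liberty. Thus, every black group has a liberty that is neither
  a string nor the point $a$ of an unclaimed link. It follows that either
  player may claim an unclaimed link at $a$, and may fill any string except the
  last. The last string can never be filled. Hence, it is True if $P$ is Black,
  and False if $P$ is White.

  Call a move \emph{shared} if it claims a link or fills a string. The number
  of shared moves is $2c+s-1$, which is even; call it $2t$. The only other
  moves are Black's in eyes and White's $cE$ moves in the reserves. Since $P$
  claims a link on every turn while one remains, $P$ gets at least $c$ links.
  In the same way, $P$ gets at least $t$ shared moves.

  Suppose that $P$ is Black. White can make at most $t+cE$ moves. After the
  race, Black has at least $cE+c$ eyes, counting one for each of her links. She
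  can fill all of them, except that she must leave one in each group that has
  no other liberty. Every black group without a root has a frozen liberty, and
  one of the $c$ groups with a root has the last string. She can therefore fill
  at least $cE+c-(c-1)$ eyes. This gives her at least $t+cE+1$ moves in all,
  and she wins.

  Suppose instead that $P$ is White. He can make at least $t+cE$ moves. Since
  he claims links only at $a$, no group with a root has a frozen liberty, and
  after the race none has a string either. Each of these $c$ groups must
  therefore keep an eye. At most $cE+c$ eyes ever exist, so Black can make at
  most $t+cE$ moves in all. She moves first, and so she loses.

  It remains to pass to $k$ rows and to make the position reachable. Append one
  or two anchors on the right so that the number of empty points is even, and
  add $k-3$ white rows underneath. Let $w$ be the width of the result. Choose
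  an even $n\ge4w$ (of polynomial size), and append $N=n-w$ more columns.
  Reading these new columns row by row from the top left, colour the first $j$
  points black and the rest white, where $0\le j\le(k-1)N$. The black stones in
  these columns join the group of the last anchor, and the white stones join
  the hub. None of this changes the game tree.

  As $j$ grows, the excess of black over white stones in the new columns runs
  from $-kN$ to $(k-2)N$ in steps of two. The excess in the other columns has
  absolute value at most $kw\le(k-2)N$, and the total number of stones is even.
  Some $j$ therefore gives equally many stones of each colour. As observed
  in~\cite[Section~2]{BDT}, such a position is reachable with Black to move:
  removing stones from a legal position leaves it legal, so the players may lay
  down the stones alternately in any order. Since $w$ does not depend on $k$,
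  we could also take $k=n$ here.
\end{proof}

\section{Mis\`ere play on three rows}
\label{sec:misere}

For mis\`ere play, we give the players a large common supply of waiting moves,
so that the winner depends on the parity of the length of the game. The race
changes this parity, but so does every link that White claims. The winner of
\Links must therefore be able to produce either parity. We arrange this with
the tiles in Figure~\ref{fig:misere}.

\begin{figure}[htbp]
  \centering
  \begin{tabular}{c@{\quad}c@{\quad}c@{\quad}c}
    \Strip{B,-,B}
          {B,W,B} &
    \Strip{B,-,W,-,B}
          {B,B,B,B,B} &
    \Strip{B,-,W,-,W,-,B}
          {B,B,B,B,B,B,B} &
    \Strip{B,W,v,W}
          {B,B,B,W} \\
    $\tile{gap}$ & $\tile{star}$ & $\tile{toggle}$ & $\tile{veto}$
  \end{tabular}
  \caption{The additional tiles for mis\`ere play. The point $v$ is empty.}
  \label{fig:misere}
\end{figure}

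Links are now represented by \emph{gaps}. The empty point of a gap is a liberty
of the hub and of the black groups on both sides. Black joins these two groups
by playing there, and White separates them.

Stars and toggles will lie on a black group that has an anchor. In a
\emph{star}, either player can fill one point, and the other is then frozen. A
\emph{toggle} has three empty points. If the first move in it is by Black at
the middle point, then both end points become frozen, and we say that she has
\emph{flipped} it. The other first moves are White's at the middle point and
either player's at an end. After any of these, either player can fill a
remaining end point, and the toggle lasts for exactly one more move. So a star
or toggle always offers a move to both players or to neither, and Black is
never forced to flip.

The \emph{veto} $v$ is a liberty of the hub. Black can never fill it, as she
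would capture the white stone on its left. White can fill it unless it is the
last liberty of the hub.

From left to right, the board consists of $\tile{string}^{\lambda F}$, then the
block
\[
  \tile{anchor}\ \tile{gap}\ \tile{eye}^{E}\ \tile{string}^{\lambda\alpha_i}\
  \tile{gap}\ \tile{eye}^{E}\ \tile{string}^{\lambda\beta_i}\ \tile{wall}
\]
for each $i=1,\dots,c$ in turn, and finally
\[
  \tile{eye}^{E}\ \tile{string}^{\lambda(2K-1)}\ \tile{wall}\
  \tile{anchor}\ \tile{toggle}^{2c+1}\ \tile{star}^{R}\ \tile{veto},
\]
where $R$ is one more than the number of empty points outside the stars. The
gaps in block $i$ represent $p_i$ and $q_i$, in that order. We define segments,
roots, and True and False strings as before.

This position has the following properties, which we list for use again in
Section~\ref{sec:trees}.
\begin{enumerate}
  \item[(H1)] As long as $P$ has done nothing but claim links, $P$ may claim
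    any unclaimed link.
  \item[(H2)] Once every link is claimed, the liberties of the hub are the
    unfilled points among the veto and a fixed set of at most $s$ True and
    False strings that satisfies~\eqref{eq:margin}.
  \item[(H3)] Black can never fill the veto. Suppose that every link is claimed
    and that $P$ has played only on links, toggles, and liberties of the hub.
    Then, during the first $E-2$ rounds, either player may fill a string of the
    hub, and White may fill the veto, unless that point is the last liberty of
    the hub.
  \item[(H4)] There are $2c+1$ toggles.
\end{enumerate}
Indeed, every segment starts with an anchor or with $E$ eyes, so for the first
$E-2$ rounds every black group has a frozen liberty or an eye. The liberties of
the hub are the gaps, the strings, and the veto, and it never gains another.
The opponent cannot fill all of the strings during the claiming procedure.
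These observations give (H1)--(H3).

Write $\nu$ for the number of links claimed by White, and $\varphi$ for the
number of toggles flipped. Once every link is claimed and the hub has only one
liberty, put $\varepsilon=1$ if that liberty is a False string, and
$\varepsilon=0$ otherwise.

\begin{lemma}
  \label{lem:parity}
  In a position satisfying \textup{(H1)--(H4)}, the player $P$ can give
  $\nu+\varphi+\varepsilon$ either parity. To do so, $P$ plays an
  \emph{opening} of at most $E-3$ turns, all on links, toggles, and liberties
  of the hub, after which every link is claimed and the hub has one liberty.
  From then on, $P$ need only refrain from flipping toggles.
\end{lemma}

\begin{proof}
  First, $P$ carries out the claiming procedure, which fixes $\nu$.

  Suppose that $P$ is Black. White has made at most $2c$ moves, so some toggle
  is untouched. If $\nu$ has the wrong parity, she flips it. Only she can flip
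  toggles, so $\nu+\varphi$ now has the desired parity for good. White has made
  fewer than $\lambda$ moves, so the True strings of the hub still outnumber
  the False ones. She races to remove the False strings, and then fills strings
  until the hub has one liberty. This is a True string or the veto, so
  $\varepsilon=0$.

  Suppose that $P$ is White. He next plays at an end of each untouched toggle,
  which takes at most $2c+1$ turns and fixes $\varphi$. If he now needs
  $\varepsilon=0$, then he fills strings until the veto is the last liberty of
  the hub. If he needs $\varepsilon=1$, then he fills the veto. By his next
  turn, Black has made at most $4c+3<\lambda$ moves. The False strings of the
  hub therefore still outnumber the True ones, and he races to make its last
  liberty False.

  In every case, the opening takes at most $4c+2+s=E-3$ turns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows} under mis\`ere play]
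  We show that $P$ wins on the board above. Call a position \emph{dead} if
  neither player can move. In a dead position reached after the opening, the
  empty points are as follows:
  \begin{itemize}
    \item one in each anchor, star, and toggle, and a second in each flipped
      toggle;
    \item the last liberty of the hub;
    \item one eye in each black group that has no anchor and is not adjacent to
      the last liberty of the hub.
  \end{itemize}
  There are $\nu+1$ black groups without an anchor: one begins just after each
  link claimed by White, and one begins just after the last block. One of these
  groups is adjacent to the last liberty of the hub precisely when
  $\varepsilon=1$. The number of moves that led to the dead position is
  therefore
  \begin{equation}
    \label{eq:length}
    T=T_0-\nu-\varphi+\varepsilon,
  \end{equation}
  where $T_0$ depends only on the board. Using Lemma~\ref{lem:parity}, $P$
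  makes the right-hand side even if $P$ is Black, and odd if $P$ is White.

  We must check that the opponent cannot run out of moves early. While $P$
  plays only outside the stars, $P$ has had fewer than $R$ turns, so the
  opponent finds an untouched star on every turn. In particular, the game does
  not end during the opening. After the opening, all legal moves are in eyes,
  stars, and toggles.

  If $P$ is Black, then she next fills eyes for as long as she can. White still
  has a star available throughout. After that, all legal moves are in stars and
  toggles, so the game continues to a dead position, and she can avoid
  flipping. Since $T$ is even, she is then the player to move, and she wins.

  If $P$ is White, then he plays arbitrarily after the opening. His moves are
  all in stars and toggles, so Black has a move whenever he has one. If the
  game ended on Black's turn, the position would thus be dead after an even
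  number of moves, whereas $T$ is odd. So the game ends on White's turn, and he
  wins.

  The board has polynomial size and ends in a white column. Membership in
  \PSPACE{} and the padding to a reachable $k\times n$ position are exactly as
  in Section~\ref{sec:normal}.
\end{proof}

\section{Hardness on trees}
\label{sec:trees}

Two groups in a tree cannot share more than one liberty. We therefore make the
hub black, and let Black add True strings to it by joining other groups to it.
We also replace the eyes by points that both players can fill. One position
will then serve for both conventions.

A \emph{safe} stone is a stone together with a pendant path consisting of an
empty point and then a leaf stone of the opposite colour. That empty point is
frozen. In the following construction, every safe stone mentioned is a new one.
Start with a black stone $h$, whose group is the hub, and attach these
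branches.
\begin{itemize}
  \item For each $i$, add a path $h,p_i,y_i,q_i,z_i$, where $p_i$ and $q_i$ are
    empty points representing the links, and $y_i$ and $z_i$ are black stones.
    Join each of $p_i$ and $q_i$ to a safe white stone.
  \item Give $y_i$ exactly $2\lambda\alpha_i$ True strings, and give $z_i$
    exactly $2\lambda\beta_i$. A True string is an empty point between the
    given stone and a safe white stone.
  \item Give $h$ exactly $\lambda(2K-1)$ False strings. A False string is an
    empty point between $h$ and a new white stone, which we call \emph{weak}.
    Give each weak stone $E$ \emph{spare} liberties, each an empty point
    between it and a safe black stone.
  \item Add the veto: an empty point adjacent to $h$, to a safe white stone,
    and to a new white leaf stone.
  \item Add $2c+1$ toggles. Each is a path of five vertices that are
    alternately empty and white, starting with an empty one, in which each of
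    the three empty points is joined to a safe black stone. Join the safe black
    stone of the middle point to a safe white stone, and join that stone to
    $h$.
\end{itemize}
The result is a tree of polynomial size, with $s$ strings. Every vertex is
within distance 8 of $h$, the furthest being the leaves beyond the strings of
$z_i$ and beyond the ends of the toggles. No two empty points are adjacent, and
each has degree at most 3.

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
  We first verify (H1)--(H4). Each of $h$, $y_i$, and $z_i$ starts with at
  least $\lambda$ strings, and so keeps one throughout the claiming procedure.
  A white stone placed on a link joins a safe stone. This gives (H1). Once the
  links are claimed, the hub has the veto, $2\lambda f$ True strings, and
  $\lambda(2K-1)$ False strings, less any that have been filled. It can gain no
  other liberties, so (H2) holds. Under the assumptions of (H3), only the
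  opponent fills spare liberties, so each weak stone keeps at least two. Hence,
  a string of the hub can be filled whenever the hub has another liberty. Black
  cannot fill the veto, because of the white leaf, whereas a white stone placed
  there joins a safe stone. This gives (H3). The toggles behave exactly as they
  did on the grid, so (H4) holds too.

  Let $P$ play the opening of Lemma~\ref{lem:parity}. During the opening, the
  opponent can always fill a spare liberty, so the game does not end.
  Afterwards, every legal move outside the toggles is at a string or a spare
  liberty. Such a point has one black neighbour, one white neighbour, and no
  others. Either player may thus fill it precisely when both adjacent groups
  have another liberty. So both players have a move or neither does, and the
  game ends in a dead position. Its empty points are as follows:
  \begin{itemize}
    \item one for each safe stone and each toggle, and a second in each flipped
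      toggle;
    \item one string for each of the $\nu$ black groups that White's links have
      cut off from the hub;
    \item the last liberty of the hub;
    \item one spare liberty for each weak stone that is not adjacent to the
      last liberty of the hub.
  \end{itemize}
  The length of the game therefore has the form~\eqref{eq:length}, with a new
  constant $T_0$. By Lemma~\ref{lem:parity}, $P$ can choose its parity, and so
  $P$ wins under either convention. This proves hardness on trees of diameter
  at most 16.

  For subcubic trees, replace each stone of degree $d\ge4$ by a path of $d$
  stones of the same colour, and give one of the original edges to each. The
  graph is still a tree, and every group has the same liberties as before, so
  the game tree is unchanged.
\end{proof}

The subdivision argument of~\cite[Section~4]{BDT} now applies to trees, and
under both conventions. The \emph{uniform $\ell$-subdivision} of a graph is
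obtained by inserting $\ell$ new vertices into each edge.

\begin{corollary}
  \label{cor:subdivision}
  Fix $\ell\ge1$. Under both normal and mis\`ere play, \GNoGo is
  \PSPACE-complete on uniform $\ell$-subdivisions of subcubic trees.
\end{corollary}

\begin{proof}
  Every edge of our subcubic trees has a stone at one end at least. Choose such
  a stone, and give its colour to the $\ell$ new vertices of the edge. This
  enlarges the groups without merging them or changing their liberties.
\end{proof}

A graph is \emph{$H$-subgraph-free} if it has no subgraph isomorphic to $H$,
and a \emph{subdivided claw} is a tree with exactly three leaves. Under normal
play, the second case of the next corollary is due to Burke, Davies, and
Tennenhouse~\cite[Section~4]{BDT}.

\begin{corollary}
  Let $H$ be a fixed graph that either contains a path on 18 vertices or is not
  a disjoint union of paths and subdivided claws. Under both normal and
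  mis\`ere play, \GNoGo is \PSPACE-complete on $H$-subgraph-free graphs.
\end{corollary}

\begin{proof}
  A tree of diameter at most 16 has no path on 18 vertices, so the first case
  follows from Theorem~\ref{thm:trees}. For the second, apply
  Corollary~\ref{cor:subdivision} with $\ell=|V(H)|$. In those trees, a
  connected subgraph on at most $\ell$ vertices has at most one vertex of
  degree 3, and so it is a path or a subdivided claw.
\end{proof}

\section{Hardness of \textsc{Links}}
\label{sec:links}

To prove Lemma~\ref{lem:links}, we recast \Links as a game of taking
\emph{coupons} from a table. Each coupon initially on the table has an integer
\emph{value} $w$ and an integer \emph{stub} $\sigma$, with $0\le\sigma\le w$.
Starting with Black, the players alternately take coupons until the table is
empty. When Black takes an initial coupon, a new coupon of value $\sigma$ is
\emph{released} onto the table. When White takes one, the released coupon has
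value 0. Taking a released coupon releases nothing. The \emph{net score} is the
total value taken by Black minus the total value taken by White.

We first look at a small example, which shows how one choice can be passed from
large coupons to small ones. Let $M$ be large. Put down five coupons of values
$8M,9M,10M,11M,12M$, with stubs $0,1,0,2,0$ respectively. Add two \emph{twins}
of equal and much larger value, with stubs $13M$ and $7M$, and suppose that
both players always take a largest coupon. Black chooses a twin, and White
takes the other.

If Black releases $13M$, then she goes on to take $13M$, $11M$, and $9M$, while
White takes $12M$, $10M$, and $8M$. She has now released 2 and 1, of which she
takes the larger, so the net score is $3M+1$. If she releases $7M$ instead,
then she takes $12M$, $10M$, and $8M$, while White takes $11M$, $9M$, and $7M$.
The net score is $3M$. Her choice of twin has no effect on the multiple of $M$,
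but it determines which small coupons appear. With a longer run of consecutive
values, one choice can release as many small coupons as we like.

\begin{proof}[Proof of Lemma~\ref{lem:links}]
  The game lasts for $2c$ moves, so it is in \PSPACE. For hardness, we may
  allow weights equal to 0. Indeed, replacing every weight $\omega$ by
  $(2c+1)\omega+1$, and $K$ by $(2c+1)K$, makes the weights positive without
  changing the winner of any play.

  \medskip\noindent\emph{From coupons to links.}
  If $p_i$ and $q_i$ are both unclaimed, then claiming $p_i$ is at least as
  good as claiming $q_i$, for either player. To see this, note that either move
  leaves one link of the pair, and record the score of the pair according as
  Black or White later claims that link. If Black is moving, then $p_i$ gives
  $(\alpha_i+\beta_i,\alpha_i)$ and $q_i$ gives $(\alpha_i+\beta_i,0)$. If
  White is moving, then $p_i$ gives $(0,0)$ and $q_i$ gives $(\alpha_i,0)$. In
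  both cases $p_i$ is at least as good in every continuation. We may therefore
  forbid claiming $q_i$ before $p_i$.

  Now represent an initial coupon with value $w_i$ and stub $\sigma_i$ by a
  pair with $\alpha_i=2w_i-\sigma_i$ and $\beta_i=2\sigma_i$. Claiming $p_i$
  corresponds to taking the coupon, and claiming $q_i$ to taking the coupon
  that it releases. These two coupons contribute $w_i+\sigma_i$ to the net
  score if Black takes both, $w_i-\sigma_i$ if she takes only the first, and
  $-w_i$ if White takes the first. In each case, this is the score of the pair
  minus $w_i$. So the net score is $f-\sum_iw_i$. It thus suffices to prove
  that it is \PSPACE-hard to decide whether Black can reach a given positive
  net score, with all numbers polynomially bounded.

  \medskip\noindent\emph{The construction.}
  It is \PSPACE-complete to decide the truth of a formula
  $\exists x_1\forall x_2\cdots\exists x_{n-1}\forall x_n\,\psi$, where $n$ is
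  even and $\psi$ is in 3-CNF~\cite{SM}. By the usual padding, we may assume
  that $\psi$ has $d\ge1$ clauses, each on three distinct variables. We view
  the formula as a game in which Black sets the odd-numbered variables and
  wants $\psi$ to be true, while White sets the even-numbered ones.

  We use a standard translation of clauses into parity conditions. For each
  clause and each non-empty subset of its literals, we introduce a \emph{test},
  which an assignment passes if an odd number of those literals are true. A
  satisfied clause passes exactly four of its seven tests, and an unsatisfied
  clause passes none. So $\psi$ is true if and only if at least $4d$ of the
  $m=7d$ tests pass. Number the tests $1,\dots,m$, and put $u_i=(4m+3)i$.

  There are three levels of coupons, with scales $1$, $M$, and $M'$. Any stub
  that is not specified is 0.
  \begin{itemize}
    \item \emph{Low.} For each test $j$ that passes when all variables are
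      false, there are two coupons, of values $2j-1$ and $2j$.
    \item \emph{Middle.} For each variable $x_i$ and each $h=1,\dots,4m+1$,
      there is a coupon of value $(u_i+h)M$. For each test $j$ that involves
      $x_i$, the coupons with $h=4j-2$ and $h=4j$ have stubs $2j-1$ and $2j$,
      respectively.
    \item \emph{High.} For each variable $x_i$, there are two twins of value
      $(2n-2i+2)M'$ and one \emph{spacer} of value $(2n-2i+1)M'$. The
      \emph{true twin} has stub $(u_i+4m+2)M$, and the \emph{false twin} has
      stub $u_iM$.
  \end{itemize}
  A coupon that Black releases from a twin is a middle coupon, and all other
  released coupons are low. Let $M$ be one more than the total value of all low
  coupons that are present or could be released. Then let $M'$ be one more than
  the corresponding total for low and middle coupons together. Both numbers are
  polynomially bounded. Black's target for the net score is
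  \begin{equation}
    \label{eq:target}
    nM'+n(2m+1)M+4d.
  \end{equation}
  Note that $4d<M$ and $n(2m+1)M+4d<M'$.

  \medskip\noindent\emph{Regular play.}
  Call a move \emph{greedy} if it takes a coupon of largest value. Call it
  \emph{regular} if it is greedy, or if it takes the spacer of $x_i$ when the
  two largest coupons are the twins of $x_i$. Suppose that all moves are
  regular.

  The high coupons go first, three at a time. The player who moves first in the
  triple of $x_i$ gets one twin and the spacer, and the other player gets the
  other twin. So Black moves first in this triple when $i$ is odd, and White
  does when $i$ is even. We give $x_i$ the truth value of Black's twin. The
  player who moves first in the triple can thus choose $x_i$ by a greedy move.
  The twins cancel, and the spacers contribute $nM'$ to the net score.

  Since $3n$ is even, Black starts on the middle coupons. Including the
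  released one, the middle coupons of $x_i$ are $4m+2$ consecutive multiples of
  $M$, and the ranges of different variables are disjoint. Black therefore
  starts on each range, and each contributes $(2m+1)M$. If $x_i$ is true, then
  its range is $h=4m+2,\dots,1$, and Black takes the coupons with even $h$. If
  $x_i$ is false, then its range is $h=4m+1,\dots,0$, and she takes those with
  odd $h$. She thus releases all of the non-zero stubs in the range if $x_i$ is
  true, and none if it is false.

  Black also starts on the low coupons. The values $2j$ and $2j-1$ occur
  equally often: once for each true variable in test $j$, and once more if the
  test passes when all variables are false. This multiplicity is odd precisely
  when test $j$ passes. So these two values together contribute 1 if the test
  passes, and 0 otherwise. The net score therefore reaches~\eqref{eq:target} if
  and only if $\psi$ is true.

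  \medskip\noindent\emph{Deviations.}
  Let $Q$ be the winner of the formula game. The strategy of $Q$ is always to
  move greedily and, for as long as play has been regular, to set $Q$'s own
  variables according to a winning strategy for the formula. Other ties are
  broken arbitrarily. If the opponent makes only regular moves, then $Q$ wins
  by the calculation above.

  Otherwise, consider the position just before the first irregular move. List
  the values of the remaining coupons of the highest level still present as
  $v_1\ge v_2\ge\cdots$, and extend the list by zeros. No further coupon of
  this level with positive value can be released. Greedy play from here would
  give $Q$ the total $v_2+v_4+\cdots$ at this level, and the level would
  contribute the amount calculated for regular play. Say that the opponent
  takes $v_j$ instead, where we count a coupon of a lower level as one of the
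  appended zeros.

  Before the $r$th subsequent move of $Q$, at most $2r-1$ entries of the list
  have been taken. So that move earns at least $v_{2r}$ at this level. If
  $2r-1<j$, then at most $2r-2$ of the first $2r-1$ entries have been taken,
  and the move earns at least $v_{2r-1}$. In particular, $Q$ does at least as
  well at this level as under greedy play. If the level is the low one, then
  $Q$ wins.

  Suppose that the level is high or middle, and let $U\in\{M',M\}$ be its
  scale. If $v_1>v_2$, then $j\ge2$, and $Q$ earns $v_1$ in place of $v_2$. If
  $v_1=v_2$, then these are twins, since the middle values are distinct. Their
  spacer is still on the table, as otherwise it would be $Q$'s turn. So $v_3$
  is that spacer, and $v_3>v_4$. As the move is irregular, we have $j\ge4$, and
  $Q$ earns at least $v_3$ in place of $v_4$.

  In both cases, $Q$ gains at least $U$ at this level and the opponent loses as
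  much, which moves the net score by at least $2U$ in favour of $Q$. Any higher
  level has contributed exactly its term in~\eqref{eq:target}. The contribution
  of the lower levels has absolute value less than $U$, and their terms
  in~\eqref{eq:target} also sum to less than $U$. Hence, the net score is above
  the target if $Q$ is Black, and below it if $Q$ is White. So $Q$ wins in
  every case.
\end{proof}

\end{document}
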